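# A Fast Parallel, Distributed and Streaming Algorithm for Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $G$ be a connected undirected graph with $n$ vertices, $m$ edges and positive integer edge lengths bounded by a polynomial in $n$. Kou, Markowsky and Berman approximate a shortest tree through a given set of vertices within a factor 2, using only shortest paths, minimal spanning trees and pruning. We show that, for every fixed $\varepsilon>0$, a randomized algorithm using $O(\log^6 n)$ approximate single-source shortest path computations and elementary tree operations attains the ratio $\ln 4+\varepsilon<1.39+\varepsilon$ with high probability. This ratio is therefore attainable with $\tilde O(m)$ work and polylogarithmic depth, in $\tilde O(\sqrt n+D_{\rm hop})$ rounds on a bandwidth-limited network of hop diameter $D_{\rm hop}$, and in polylogarithmically many passes with $\tilde O(n)$ memory. The best ratio previously known to us within any of these three bounds is $2+\varepsilon$.

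## Introduction

Throughout, $G=(V,E,d)$ is a connected undirected graph with $n$ vertices and $m$ edges. The lengths $d(e)$ are positive integers bounded by $n^{O(1)}$, and $\operatorname{dist}$ denotes shortest path distance. A set $S\subseteq V$ of at least two *terminals* is given. A *Steiner tree* is a tree of $G$ containing $S$, and $D_{\rm MIN}$ is the least length of such a tree.

We fix $0<\varepsilon\le1$ and put $\alpha=\ln 4$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\varepsilon$, and $\tilde O$ also hides a fixed power of $\log n$. *With high probability* means with probability at least $1-n^{-c_0}$, for any prescribed constant $c_0$.

Computing $D_{\rm MIN}$ is NP-hard [2]. Algorithm H of Kou, Markowsky and Berman [1] has ratio at most 2. Mehlhorn [3] reduced its work to one shortest path tree and one minimal spanning tree. These two operations can be carried out efficiently, the first approximately, in parallel, in a network and on a stream. Thus the ratio $2+\varepsilon$ is available in all three settings. For distributed algorithms with ratio about 2, see [4, 5].

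Sequential algorithms do better. Zelikovsky [6] obtained $11/6$, and Byrka, Grandoni, Rothvoß and Sanità [7] obtained $\ln4+\varepsilon$. Other algorithms with the latter ratio are given in [8, 9], and a ratio below $\ln 4$ has recently been announced [10]; see also [11]. The algorithms of [6–9] list small sets of terminals and then treat them one at a time. Prömel and Steger [12] gave a randomized parallel algorithm with ratio $5/3+\varepsilon$, but it solves an algebraic problem on all triples of terminals.

We ask how far the operations of Algorithm H can take us if they are used only polylogarithmically often. Theorem 1 shows that they reach $\ln4+\varepsilon$, and Theorem 2 draws the consequences for the three settings. We do not improve the sequential approximation ratio, and our constants grow very rapidly with $1/\varepsilon$.

The outer loop of our algorithm is the local search of Traub and Zenklusen [9], with the potential of [7, 8]. The new part finds a $1/\mathrm{polylog}\,n$ fraction of the available improvement at once, without listing sets of terminals or deciding which terminals belong together. It draws on color coding [13], the recursion of Dreyfus and Wagner [14], estimation by exponential minima [15], randomly shifted sources [16], the counting of paths in distributed matching [17], and the sampled centers of distance oracles [18].

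## Heuristic Algorithm

**Operations.** In a *path call* with accuracy $\gamma$, a new vertex is joined to some vertices of $G$ by edges of given positive lengths. The call returns a spanning tree that preserves all distances from the new vertex within a factor $1+\gamma$.

An *overlay* is a graph whose vertices are copies of vertices of $G$. Each of its edges either is a copy of an edge of $G$, with the same length, or joins two copies of one vertex and has length 0. Our overlays have $\tilde O(n)$ edges and $\tilde O(1)$ copies of each vertex and edge of $G$. A *tree call* does one of two things:

- It finds a minimal spanning forest of $G$ or of an overlay, under given weights.
- It roots an overlay forest and gives each vertex the sum, or the minimum, of given numbers over its ancestors or its descendants.

**Marked trees.** A *marked tree* is an overlay tree $X$ containing a designated copy of each terminal, which we identify with that terminal. Its edges are divided into *loss* edges and *core* edges. Every component left by deleting the core edges must contain exactly one terminal.

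A loss edge $f$ separates a part of its component from the terminal. Let $\nu(f)$ be the number of ends of core edges in that part. We require $\nu(f)\ge1$. With $h(j)=1+\frac12+\dots+\frac1j$, put
$$\Phi(X)=\sum_{e\text{ core}}d(e)+\sum_{f\text{ loss}}h(\nu(f))\,d(f).$$

Contracting the loss edges gives a tree $W$ on $S$, whose edges are the core edges. Share the length of each loss edge $f$ equally among the $\nu(f)$ core edges counted for it. The *weight* $w(e)$ of a core edge is $d(e)$ plus its shares. Then
$$1\le w(W)=d(X)\le\Phi(X)\le h(n)\,d(X).\tag{1}$$
A *$\theta$-cluster* is a component left by deleting from $W$ all edges of weight at least $\theta$.

An *extension* of $X$ is a rooted overlay forest $Y$ whose roots and leaves are terminals and whose other vertices are new. Its *gain* is the largest weight of a set of edges of $W$ whose deletion from $W\cup Y$ leaves $S$ connected.

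**Patterns.** We use the constants
$$k=2^{\lceil3/\varepsilon\rceil},\qquad \delta=\varepsilon/200,\qquad \kappa=4^k,\qquad B=64k^2\kappa(4\kappa^4)^{2k}.$$
We also put $\Delta_0=1$ and, for $0\le g<2k$,
$$\sigma_g=\tfrac12(\mathrm e\Delta_g)^{-2k},\qquad \pi_g=\frac{\delta\sigma_g}{4k\kappa B},\qquad \Delta_{g+1}=\left\lceil\frac{\ln 4k}{\pi_g}\right\rceil .$$

A *scale* is a power of two $r$ with $1\le r\le2d(X)$. A *pattern* at scale $r$ consists of

- a tree $\tau$ on nodes $0,\dots,q$, with root 0 and leaves $1,\dots,l$, where $q<2k$ and $1\le l<k$;
- nonnegative multiples $\theta_1,\dots,\theta_l$ of $\delta r/k$ and a nonnegative multiple $L$ of $\delta r$, such that
$$\alpha L+7\delta r\le\theta_1+\dots+\theta_l\le r.\tag{2}$$

There are $O(1)$ patterns at each scale. We write $p(j)$ for the parent of node $j$. A *placement* is a map $\varphi$ from the nodes to $V$, and its length is $d(\varphi)=\sum_{j\ge1}\operatorname{dist}(\varphi(j),\varphi(p(j)))$.

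Put $\rho(u,v)=\min\{\operatorname{dist}(u,v),2r\}$, and let $\rho(\varphi)$ be the length of $\varphi$ measured with $\rho$. Finally, let
$$\lambda=\frac{\ln(4\kappa^2n^{2k})}{\delta r},\qquad A(u,v)=\mathrm e^{-\lambda\rho(u,v)},\qquad \xi=\frac1{10\lambda}\le\frac{\delta r}{4k}.$$
The symmetric matrix $A$ is never written down.

**Searches.** A *search* starts from a set of sources $u$ with offsets $\omega(u)\ge0$, the least of which is 0. All offsets are 0 unless stated otherwise. It returns a spanning forest of $G$ rooted at sources. The *label* $c(v)$ is the offset of the root of $v$ plus the length of the forest path to $v$. Writing $c^*(v)=\min_u(\omega(u)+\operatorname{dist}(u,v))$, we always have $c(v)\ge c^*(v)$, and we require
$$c(v)\le c^*(v)+\xi\qquad\text{whenever }c^*(v)\le2r.\tag{3}$$

One path call achieves this. Discard sources with offsets above $2r$, round the other offsets up by at most $\xi/4$ to positive values, and take $\gamma=\xi/(4r)=\Theta(1/\log n)$. The rounded offsets can be given a common denominator $O(\log n)$.

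**Algorithm P**

INPUT: the graph $G=(V,E,d)$ and the terminals $S$

OUTPUT: a Steiner tree $T_P$

*Step 1.* Take a minimal spanning tree of $G$, prune it until all leaves are terminals, and root it at a terminal. Each nonterminal declares one of its child edges a loss edge. The other edges are core edges. Call this marked tree $X$. Repeat Steps 2–6 $\Theta(\log^4n)$ times.

*Step 2.* Choose a scale and a pattern uniformly at random. For each $i=1,\dots,l$, give each $\theta_i$-cluster the color $i$ with probability $1/2$, all choices being independent. Let $S_i$ consist of the terminals whose largest color is $i$, and $S_0$ of those without a color.

For $i\ge1$, the nonempty intersections of $S_i$ with $\theta_i$-clusters are the *groups* of type $i$. A placement is *proper* if $\varphi(i)\in S_i$ for $0\le i\le l$. It then *uses* the groups containing $\varphi(1),\dots,\varphi(l)$. Proper placements are *disjoint* if no two use a common group.

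*Step 3.* Put $U_j=S_j$ for $j\le l$ and $U_j=V$ for $j>l$. Perform one *stage* for each $z=n^{-2k},2n^{-2k},4n^{-2k},\dots$, ending with the first $z\ge\kappa\mathrm e^{\lambda L}$. In a stage, define
$$x(\varphi)=\begin{cases}z\,\mathrm e^{-\lambda\rho(\varphi)}&\text{if }\varphi(j)\in U_j\text{ for all }j,\\0&\text{otherwise.}\end{cases}$$
The *load* of a group is the sum of $x(\varphi)$ over the placements using it. Estimate all loads within a factor $\kappa$, and remove from $U_1,\dots,U_l$ every group whose estimate is at least 1.

After the last stage, choose a stage uniformly at random. Restore its $z$, $U_j$ and $x$ as they were before its removals. If some $U_j$ is empty, abandon this iteration.

*Step 4.* Define vectors indexed by $V$, with products and quotients taken entrywise, by
$$b_j=\mathbf 1_{U_j}\cdot\prod_{i:\,p(i)=j}Ab_i.\tag{4}$$
For the nonleaf nodes $j$, from the root downwards, construct integer vectors $N_j$ as follows. Put
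$$Q_0=z\,b_0,\qquad Q_j=b_j\cdot A\!\left(\frac{N_{p(j)}}{Ab_j}\right)\quad(j\ne0).$$
Find $Q'_j$ with $Q_j\le Q_j'\le4\kappa^4Q_j$. Draw independent Poisson variables $N_j(v)$ with means $Q'_j(v)$, and let $Z_j=\{v:N_j(v)>0\}$.

*Step 5.* Construct an extension $Y$.

(a) Search from $S_0$, obtaining a forest $F_0$. Delete from every $Z_j$ the vertices with label above $3r$.

(b) Choose $g\in\{0,\dots,2k-1\}$ and $J\subseteq\{1,\dots,q\}$ uniformly at random. Make each vertex of $\bigcup_jZ_j$ a *hub*, independently with probability $\pi_g$.

(c) For each $j\ge1$ perform a search, obtaining a forest $F_j$ and labels $c_j$. If $j\in J$, the sources are the hubs. Otherwise each vertex of $Z_{p(j)}$ is a source, independently with probability $1/\Delta_g$.

(d) If $j>l$, the *items* of type $j$ are the vertices $u\in Z_j$, each with *worth* $-\alpha c_j(u)$. If $1\le j\le l$, each group of type $j$ supplies one item, a member $u$ of least label $c_j(u)$, with worth $\theta_j-\alpha c_j(u)$. A type without sources has no items.

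(e) If $j\notin J$ and $p(j)\ne0$, an item of type $j$ *depends* on its root in $F_j$, regarded as an item of type $p(j)$. Discard every item that depends, directly or indirectly, on a missing item. Among the sets of items closed under dependence, keep one of greatest total worth.

(f) Take fresh copies of $F_0,\dots,F_q$, and give each of their roots a parent by an edge of length 0. For a root $v$ of $F_j$ the parent is

- the copy of $v$ in $F_0$, if $j\in J$;
- the terminal $v$, if $j=0$, or if $j\notin J$ and $p(j)=0$;
- the copy of $v$ in $F_{p(j)}$, otherwise.

Each kept item of type $j\le l$ is a terminal. Give it its copy in $F_j$ as parent. Let $Y$ be the union of the upward paths from these terminals.

*Step 6.* Each new vertex of $Y$ declares a uniformly random child edge a loss edge. The other edges of $Y$ are core edges. Find a minimal spanning tree of $X\cup Y$, giving weight $w$ to the old core edges and $-1$ to all other edges. Prune the loss edges with $\nu=0$, obtaining $X'$. If $\Phi(X')<\Phi(X)$, replace $X$ by $X'$.

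*Step 7.* Take the shortest tree $X$ that occurred. Find a minimal spanning tree of its image in $G$, and prune it until all leaves are terminals. This is $T_P$.

Lemma 4 below supplies the estimates for one stage of Step 3, or for all of Step 4, with $O(\log n)$ calls. Step 3 has $O(\log n)$ stages, because $\lambda L\le\lambda r=O(\log n)$.

The rest of an iteration takes $O(1)$ calls and local work at the vertices. The numbers $\nu$ are sums over descendants in the loss components, and the shares in $w$ are sums over ancestors. Clusters correspond to components of subforests of $X$. In Step 5(e), compute for each item, from the leaves of $\tau$ upwards, a total equal to its worth plus the positive totals of the items depending on it. Then, going downwards, keep an item if its total is positive and the item on which it depends, if any, is kept.

Hence the algorithm makes $O(\log^6n)$ calls in all. An iteration adds at most $2k$ forests to $X$, so the overlays have the size promised above.

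## Example

Consider the extremal graph of [1], in which the terminals are at distance 2 from each other and at distance 1 from one further vertex $v$. Suppose that $X$ is a path through the terminals, so that every edge is a core edge of weight 2.

Take $\varepsilon=1$ and $r=8$. Let $\tau$ consist of the root, one inner node and three leaves below that node, with $\theta_i=2$ and $L=4$. The groups are single terminals, and typically there are $\Omega(|S|)$ disjoint placements of length 4. A search from $S_i$, however, reaches $v$ from only one source. Tracing back one search from each $S_i$ therefore exhibits only one of these placements.

Algorithm P uses such searches only to decide that $v$ should be sampled. Suppose that Step 4 selects just $v$ for the inner node and some terminal for the root, and that Step 5 chooses $g=0$ and $J=\emptyset$. All $N$ terminals of $S_1\cup S_2\cup S_3$ then attach themselves to $v$. For $N\ge3$ they are kept, and $Y$ has length $N+1$ and gain $2N$. The hubs serve in graphs where an item has many possible parents and may attach itself to the wrong one.

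## Worst Case Performance of Algorithm P

We first bound the effect of Step 6. This lemma is essentially that of [7–9]. We prove it in the form we need, which allows vertices of any degree.

**Lemma 1.** *For any extension $Y$, Step 6 constructs a marked tree $X'$ with*
$$\mathbb E\,\Phi(X')\le\Phi(X)-\operatorname{gain}(Y)+\alpha\,d(Y).$$

*Proof.* The new loss edges form disjoint paths, each ending at a leaf of $Y$. So every loss component of $X\cup Y$ contains one terminal, and $\nu$ and $\Phi$ are defined on $X\cup Y$. The old values of $\nu$ are unchanged.

Consider an edge $f$ of $Y$, and put $\nu(f)=1$ if it is a core edge. Let $v_1,v_2,\dots$ be the new vertices above $f$, in ascending order, and let $v_i$ have $\beta_i$ children. Let $I\ge0$ be the largest index such that $v_1,\dots,v_I$ all chose the edge leading to $f$. Then $\nu(f)=1+\sum_{i\le I}(\beta_i-1)$.

Put $\psi(a)=\sum_{j\ge1}2^{-j}/(a+j)$. We claim that for integers $a,\beta\ge1$,
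$$\frac{h(a+\beta-1)-h(a)+\psi(a+\beta-1)}{\beta}\le\psi(a).\tag{5}$$
Both sides are averages of the decreasing function $1/(a+j)$ over $j\ge1$. On the right, the indices above $t$ have total weight $2^{-t}$. On the left, they have weight $1-t/\beta\ge1/(t+1)\ge2^{-t}$ if $t<\beta$, and $2^{\beta-1-t}/\beta\ge2^{-t}$ otherwise. This proves (5).

Induction on the number of the $v_i$ now shows that $\mathbb E\,h\bigl(a+\sum_{i\le I}(\beta_i-1)\bigr)\le h(a)+\psi(a)$ for every $a\ge1$. Since $h(1)+\psi(1)=\ln4$, we obtain $\mathbb E\,\Phi(X\cup Y)\le\Phi(X)+\alpha d(Y)$.

The edges of weight $-1$ form a forest. The spanning tree therefore omits only old core edges, of total weight $\operatorname{gain}(Y)$. If a loss edge $f$ loses $t$ of its $\nu$ core edges, its term in $\Phi$ falls by $(h(\nu)-h(\nu-t))d(f)\ge t\,d(f)/\nu$. Thus $\Phi$ falls by at least the omitted weight. The pruning does not change $\Phi$. □

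**Lemma 2.** *Let $Y$ be an extension whose roots lie in $S_0$ and whose leaves lie in distinct groups. If $n_i$ leaves lie in $S_i$, then $\operatorname{gain}(Y)\ge\sum_in_i\theta_i$.*

*Proof.* Let $C(\theta)$ be the number of $\theta$-clusters, and let $C_Y(\theta)$ be their number after those joined by $Y$ are merged. Kruskal's algorithm gives
$$\operatorname{gain}(Y)=\int_0^\infty\bigl(C(\theta)-C_Y(\theta)\bigr)\,d\theta .$$

Fix $\theta>0$, and let $t\in S_i$ be a leaf with $\theta_i\ge\theta$. Its $\theta$-cluster lies inside its $\theta_i$-cluster, which has color $i$. So it meets no $S_j$ with $j<i$, and it contains no other leaf from $S_i$. All such leaves therefore lie in distinct $\theta$-clusters that avoid $S_0$. Each of these clusters is merged with one that meets $S_0$. Hence $C(\theta)-C_Y(\theta)\ge\sum_{i:\theta_i\ge\theta}n_i$, and integration finishes the proof. □

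Let $\mu$ be the largest number of disjoint proper placements of length at most $L$.

**Lemma 3.** *If $d(X)>(\alpha+\varepsilon)D_{\rm MIN}$, then Step 2 gives $\mathbb E[r\mu]=\Omega(d(X)/\log n)$.*

*Proof.* We use the theorem of Borchers and Du [19]. There are sets $R_1,R_2,\dots$ of at most $k$ terminals each, forming a connected hypergraph on $S$, and trees $K_i$ of $G$ containing $R_i$, such that
$$\sum_id(K_i)\le\left(1+\frac1{\lfloor\log_2k\rfloor}\right)D_{\rm MIN}\le\left(1+\frac\varepsilon3\right)D_{\rm MIN}.$$
Number the sets so that each one after the first meets an earlier one. List the terminals in order of first appearance, and call the first terminal $s$.

For a terminal $t\neq s$, let $\operatorname{val}(t)$ be the minimum, over earlier terminals $t'$, of the largest weight on the path of $W$ from $t$ to $t'$. Then $\operatorname{val}(t)\ge\theta$ exactly when $t$ is first in its $\theta$-cluster. The number of such $t\ne s$ equals the number of edges of $W$ of weight at least $\theta$. Integrating over $\theta$ gives $\sum_{t\ne s}\operatorname{val}(t)=w(W)=d(X)$.

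For a tree $K$ with terminal set $R$, let $t_1,\dots,t_l$ be, in order, the terminals other than $s$ that first appear in $R$. Discard $K$ if there are none. Otherwise choose $t_0\in R$ preceding them, and put $\operatorname{val}(K)=\sum_{i\ge1}\operatorname{val}(t_i)$. We have
$$\sum_K\operatorname{val}(K)=d(X),\qquad \alpha\sum_Kd(K)\le\frac{\alpha+\varepsilon/2}{\alpha+\varepsilon}\,d(X)\le\left(1-\frac\varepsilon5\right)d(X).$$
Call $K$ *good* if $\operatorname{val}(K)-\alpha d(K)\ge(\varepsilon/10)\operatorname{val}(K)$. The other trees contribute at most $\varepsilon d(X)/10$ to $\sum_K(\operatorname{val}(K)-\alpha d(K))$. So the good trees have total value at least $\varepsilon d(X)/10$.

We assign a scale, a pattern and a placement to each good $K$. Root $K$ at $t_0$ and attach a leaf $i$ to $t_i$, for $i\ge1$, by an edge of length 0. Delete the branches containing none of these leaves, and suppress the nonroot nodes with one child. This gives a tree $\tau$ with at most $2l$ nodes and a placement of length at most $d(K)$.

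Let $r$ be the scale with $r/2<\operatorname{val}(K)\le r$. Round $\operatorname{val}(t_i)$ down to a multiple $\theta_i$ of $\delta r/k$, and round $d(K)$ up to a multiple $L$ of $\delta r$. Then (2) holds, because
$$\sum_i\theta_i-\alpha L\ge\frac{\varepsilon r}{20}-\delta r-\alpha\delta r\ge7\delta r.$$

Since $\Phi$ never increases, $d(X)\le n^{O(1)}$. Step 2 therefore chooses this scale and pattern with probability $\Omega(1/\log n)$.

The $\theta_i$-cluster of $t_i$ contains none of $t_0,\dots,t_{i-1}$. So with probability at least $2^{-k^2}$, for every $i\ge1$ the terminal $t_i$ has color $i$ and $t_0,\dots,t_{i-1}$ do not. The placement is then proper.

Proper placements arising from different trees with the same scale and pattern are disjoint, since each $t_i$ is first in its $\theta_i$-cluster. Each contributes $r\ge\operatorname{val}(K)$ to $r\mu$. Summing over the good trees proves the lemma. □

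**Lemma 4.** *For any vector $b\ge0$, all entries of $Ab$ can be estimated within a factor 2, with high probability, using $O(\log n)$ calls. The estimates for one stage of Step 3, and those for Step 4, also take $O(\log n)$ calls.*

*Proof.* Assume $b\ne0$. For each $u$ with $b(u)>0$, draw an independent exponential variable $\eta_u$ of rate 1. Then
$$\zeta(v)=\min_u\frac{\eta_u}{b(u)A(u,v)}$$
is exponential with rate $(Ab)(v)$, and its median is $\ln2/(Ab)(v)$.

Let $\omega_0$ be the least of the numbers $\lambda^{-1}\ln(\eta_u/b(u))$, and search with offsets $\omega(u)=\lambda^{-1}\ln(\eta_u/b(u))-\omega_0$. We have
$$\lambda^{-1}\ln\zeta(v)=\omega_0+\min\{c^*(v),2r\}.$$
By (3), substituting $c(v)$ for $c^*(v)$ gives $\zeta(v)$ within a factor $\mathrm e^{\lambda\xi}=\mathrm e^{0.1}$. By Chernoff's bound, the median of $O(\log n)$ independent values of $\zeta(v)$ is within a factor $\mathrm e^{0.1}$ of the true median, for all $v$, with high probability. As $\mathrm e^{0.2}<2$, the first assertion follows.

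Multiplication by the positive matrix $A$ does not enlarge a relative error. Recursion (4) uses $q<2k$ such multiplications. It therefore gives all $b_j$, and all $Ab_j$ with $j\ne0$, within a factor $\kappa$.

Expanding (4) shows that $z\,b_0(v)$ is the sum of $x(\varphi)$ over the placements with $\varphi(0)=v$. The same recursion, with $\tau$ rooted at a leaf $i$, gives the sums over $\varphi(i)=v$. Adding these over a group gives its load.

In Step 4, one more multiplication gives $Q_j$ within a factor $2\kappa^2$. Take $Q_j'$ to be $2\kappa^2$ times this estimate. □

From now on we imagine that any estimate outside its stated range is replaced by the exact value. With high probability this changes nothing in the whole run.

Let $M=\sum_\varphi x(\varphi)$. Call a placement *short* if $d(\varphi)\le L+\delta r$. Since $L+\delta r<2r$, this is equivalent to $\rho(\varphi)\le L+\delta r$.

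**Lemma 5.** *In every stage of Step 3, all loads are at most $2\kappa$. If $M\ge1/\kappa$, the short placements carry at least half of $M$. For the chosen stage,*
$$\mathbb E\bigl[M\cdot\mathbf 1(M\ge1/\kappa)\bigr]=\Omega(\mu/\log n).$$

*Proof.* There are at most $n^{2k}$ placements, so $M\le1$ in the first stage. A group that survives a stage has load below $\kappa$. Removals cannot increase its load, and doubling $z$ doubles it. This proves the first assertion.

We always have $z\le2\kappa\mathrm e^{\lambda L}$. The placements that are not short therefore carry at most $2\kappa n^{2k}\mathrm e^{-\lambda\delta r}=1/(2\kappa)$, which proves the second.

Each of the $\mu$ disjoint placements loses a group. Indeed, if one is intact at the start of the last stage, it has $x(\varphi)\ge\kappa$, and its groups are removed in that stage. So at least $\mu$ groups are removed in all.

A removed group has load at least $1/\kappa$, and the loads add up to at most $kM$. Thus a stage removes at most $k\kappa M$ groups, and none if $M<1/\kappa$. The sum of $M\cdot\mathbf 1(M\ge1/\kappa)$ over the $O(\log n)$ stages is therefore at least $\mu/(k\kappa)$. □

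After Step 4, let $\mu'$ be the largest number of disjoint short proper placements with $\varphi(j)\in Z_j$ for every nonleaf node $j$. Call the sample *rich* if $\sum_j|Z_j|\le B\mu'$.

**Lemma 6.** *If $M\ge1/\kappa$, then Step 4 gives $\mathbb E[\mu'\cdot\mathbf 1(\text{the sample is rich})]\ge M/(32k\kappa)$.*

*Proof.* For $j\ge1$ put $P_j(v,u)=A(v,u)b_j(u)/(Ab_j)(v)$. This is a probability distribution in $u$. By (4) and the symmetry of $A$,
$$x(\varphi)=Q_0(\varphi(0))\prod_{j\ge1}P_j\bigl(\varphi(p(j)),\varphi(j)\bigr),\qquad Q_j(u)=\sum_vN_{p(j)}(v)P_j(v,u).\tag{6}$$
The entries of $Q_0$ add up to $M$, and those of $Q_j$ have the same sum as those of $N_{p(j)}$. Hence
$$\mathbb E\sum_j|Z_j|\le2k(4\kappa^4)^{2k}M=\frac{BM}{32k\kappa}.\tag{7}$$

Regard $N_j(v)$ as a number of particles of type $j$ at $v$. Sums of independent Poisson variables are Poisson, so by (6) the particles can be generated as follows.

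- *Founders* of type 0 form a Poisson process with intensity $Q_0$.
- Each particle of type $p(j)$ at $v$ has a Poisson number of children of type $j$, with mean 1. They are located independently according to $P_j(v,\cdot)$.
- Additional particles of type $j$ appear with intensity $Q_j'-Q_j$.

Only the additional particles are affected by the estimates. For the analysis, generate children of the leaf types by the same rule.

Starting at a founder, select its first child of each required type, and continue recursively. All the required children exist with probability $(1-1/\mathrm e)^q\ge1/\kappa$, independently of their locations. By (6), the placements so obtained form a Poisson process with intensity $(1-1/\mathrm e)^qx$. Thin this process to intensity $x/(4k\kappa)$.

Given a point of a Poisson process, the remaining points are distributed as the original process. By Lemma 5, the expected number of them sharing a group with the given point is at most $k\cdot2\kappa/(4k\kappa)=1/2$. Counting the short placements that share no group with another point, we obtain
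$$\mathbb E\mu'\ge\frac12\cdot\frac{M/2}{4k\kappa}=\frac M{16k\kappa}.$$
If the sample is not rich, then $\mu'<\sum_j|Z_j|/B$. By (7), such samples contribute at most $M/(32k\kappa)$ to $\mathbb E\mu'$. □

The algorithm does not know the placements contained in a rich sample. The next lemma shows that it can profit from them nevertheless. We write $y^+=\max\{y,0\}$.

**Lemma 7.** *If the sample is rich, then Step 5 gives $\mathbb E\,(\operatorname{gain}(Y)-\alpha d(Y))^+=\Omega(r\mu')$.*

*Proof.* An upward path in Step 5(f) visits each forest at most once and ends in $S_0$. So $Y$ is an extension satisfying the hypothesis of Lemma 2. Its length is at most the sum of the labels of the kept items, plus $3r$ for each hub. If $\Pi$ is the total worth of the kept items, then
$$\operatorname{gain}(Y)-\alpha d(Y)\ge\Pi-3\alpha r\cdot(\text{number of hubs}).\tag{8}$$

Fix $\mu'$ placements as in the definition of $\mu'$. Their vertices are within $2r$ of $S_0$, so none is deleted in Step 5(a). Condition on the outcome of that step.

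For one of these placements $\varphi$ and a node $j\ge1$, write $d_j=\operatorname{dist}(\varphi(j),\varphi(p(j)))$. Let $I_j$ be the group containing $\varphi(j)$ if $j$ is a leaf, and $\{\varphi(j)\}$ otherwise. Put
$$\Gamma_j=\{v\in Z_{p(j)}:\operatorname{dist}(I_j,v)\le d_j+\xi\}.$$
This set contains $\varphi(p(j))$.

There are fewer than $2k$ numbers $|\Gamma_j|$, so one of the $2k$ disjoint intervals $(\Delta_g,\Delta_{g+1}]$ contains none of them. Assign to $\varphi$ such a $g$, together with the set $J=\{j:|\Gamma_j|>\Delta_{g+1}\}$. Some pair $(g,J)$ is assigned to at least $\mu'/(2k\kappa)$ placements. Step 5(b) chooses this pair with probability at least $1/(2k\kappa)$. Condition on that choice, and consider only these placements.

Say that $\varphi$ *succeeds* if

(i) for every $j\notin J$, the vertex $\varphi(p(j))$ is the one and only source of search $j$ in $\Gamma_j$;

(ii) for every $j\in J$, the set $\Gamma_j$ contains a hub.

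For $j\notin J$ we have $|\Gamma_j|\le\Delta_g$. Each condition in (i) therefore holds with probability at least $\Delta_g^{-1}(1-1/\Delta_g)^{\Delta_g-1}\ge1/(\mathrm e\Delta_g)$. These conditions are independent of each other and of the hubs. Condition (ii) fails with probability at most $2k\,\mathrm e^{-\pi_g\Delta_{g+1}}\le1/2$. Hence $\varphi$ succeeds with probability at least $\sigma_g$.

Suppose that $\varphi$ succeeds, and let $u_j$ be the item of type $j$ in $I_j$. Note that $d_j+\xi\le2r$, so (3) applies in both of the following cases.

- If $j\in J$, some vertex of $I_j$ is within $d_j+\xi$ of a hub. Hence $c_j(u_j)\le d_j+2\xi$.
- If $j\notin J$, then $c_j(u_j)\le c_j(\varphi(j))\le d_j+\xi$. The root of $u_j$ thus lies in $\Gamma_j$, and by (i) it is $\varphi(p(j))$.

The items $u_1,\dots,u_q$ are therefore closed under dependence. By (2) and $2q\xi\le\delta r$, their total worth is at least
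$$\sum_i\theta_i-\alpha(L+\delta r+2q\xi)\ge(7-2\alpha)\delta r\ge4\delta r.$$

The union of these sets over all successful placements is also closed. Disjoint placements share no item of a leaf type. The other items have worth at most 0, so sharing them can only raise the total. Hence $\Pi$ is at least $4\delta r$ times the number of successes.

The expected number of hubs is at most $\pi_gB\mu'$. By (8), the conditional expectation of $\operatorname{gain}(Y)-\alpha d(Y)$ is at least
$$\frac{4\delta r\sigma_g\mu'}{2k\kappa}-3\alpha r\pi_gB\mu'=\left(2-\frac{3\alpha}4\right)\frac{\delta\sigma_g}{k\kappa}\,r\mu'=\Omega(r\mu').$$
The positive part is nonnegative for all other choices of $(g,J)$, and the lemma follows. □

We can now bound the length of the output.

**Theorem 1.** *For every fixed $0<\varepsilon\le1$, and for polynomially bounded positive integer lengths, Algorithm P returns with high probability a Steiner tree with*
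$$d(T_P)\le(\ln4+\varepsilon)\,D_{\rm MIN}.$$
*It makes $O(\log^6n)$ path calls with accuracy $\Theta(1/\log n)$ and $O(\log^6n)$ tree calls.*

*Proof.* The calls were counted above. Call $X$ *long* if $d(X)>(\alpha+\varepsilon)D_{\rm MIN}$, and consider an iteration that starts with a long tree. Take $Y$ to be empty if the iteration is abandoned. Applying Lemmas 7, 6, 5 and 3, each conditionally on the preceding steps, we obtain
$$\mathbb E\,(\operatorname{gain}(Y)-\alpha d(Y))^+=\Omega\!\left(\frac{\mathbb E[r\mu]}{\log n}\right)=\Omega\!\left(\frac{d(X)}{\log^2n}\right).\tag{9}$$
The iteration lowers the potential by $(\Phi(X)-\Phi(X'))^+$. By Lemma 1 and Jensen's inequality, the expected decrease is at least the left side of (9). By (1), this is $\Omega(\Phi(X)/\log^3n)$.

Let $\Psi_t$ be the potential after $t$ iterations if all trees so far have been long, and 0 otherwise. Then
$$\Psi_0\le n^{O(1)},\qquad \mathbb E\Psi_{t+1}\le\bigl(1-\Omega(1/\log^3n)\bigr)\,\mathbb E\Psi_t.$$
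A nonzero $\Psi_t$ is at least 1. So after $O(\log^4n)$ iterations, with high probability, a tree that is not long has occurred. Step 7 does not increase its length. □

We have used real arithmetic for convenience. With high probability, the weights and estimates that occur are zero or lie between $n^{-O(1)}$ and $n^{O(1)}$, and words of $O(\log n)$ bits suffice. The estimates have constant-factor slack. Rounding $w$ down preserves Lemma 1, and inverse polynomial errors in $w$, in the worths and in $\Phi$ are negligible against (9). Each random variable can be generated to inverse polynomial accuracy in polylogarithmic time [20].

It remains to carry out the calls. In the distributed *CONGEST* model, $G$ is the network and an edge carries $O(\log n)$ bits per round. Each vertex knows the lengths of its edges and whether it is a terminal, and must learn which of its edges are in the output. We write $D_{\rm hop}$ for the unweighted diameter of $G$.

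**Theorem 2.** *For every fixed $\varepsilon>0$, and for polynomially bounded positive integer lengths, a Steiner tree of length at most $(\ln4+\varepsilon)D_{\rm MIN}$ can be found with high probability*

*(a) on a PRAM, with $\tilde O(m)$ work and $\tilde O(1)$ depth;*

*(b) in the CONGEST model, in $\tilde O(\sqrt n+D_{\rm hop})$ rounds;*

*(c) with $\tilde O(n)$ memory and $\tilde O(1)$ passes over a list of the edges.*

*Proof.* We use the following known results. In an undirected graph with polynomially bounded positive integer lengths, and for $\gamma=1/\mathrm{polylog}\,n$, a $(1+\gamma)$-approximate single-source shortest path tree can be found with high probability within the bounds of (a) [21, 22], of (b) [22, 23], and of (c) [23].

(a) Tree calls take near-linear work and polylogarithmic depth, by Borůvka's algorithm, Euler tours and tree contraction [24]. The local work is done at all vertices and edges in parallel.

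(c) The overlays, search forests and vectors all fit in $\tilde O(n)$ memory. Only the path calls and Step 1 read the edge list, and Step 1 takes one pass.

(b) The tree calls on a network and its subforests take $\tilde O(\sqrt n+D_{\rm hop})$ rounds [25]. To treat an overlay, add it to $G$ and link each of its vertices to the original. The resulting network has $\tilde O(n)$ vertices and hop diameter at most $D_{\rm hop}+2$. The network $G$ simulates one of its rounds in $\tilde O(1)$ rounds.

For a path call, we must also simulate the new vertex. Scale the lengths to integers that are at least $3n/\gamma$. Replace the new vertex by a copy of a breadth-first tree of $G$ with unit lengths, and attach the edge of each source to the copy of that source. This network has $2n$ vertices and hop diameter $O(D_{\rm hop})$, and $G$ simulates it with constant overhead.

Distances from the root of the copy to vertices of $G$ exceed the required distances by a factor at most $1+\gamma/3$. Compute a shortest path tree from this root with accuracy $\gamma/3$. Its edges in $G$ form a forest, each tree of which is entered through a source. Joining these sources to the new vertex answers the call.

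In each model, Theorem 1 now applies. □

The term $\sqrt n$ in (b) cannot be improved by more than a polylogarithmic factor, even if a larger constant ratio is allowed. For $S=V$ the problem is that of the minimal spanning tree. Approximating it within any constant factor requires $\sqrt n/\mathrm{polylog}\,n$ rounds, even with randomization and on networks of hop diameter $O(\log n)$ [26].
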